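\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Rad}{\widehat{\mathcal R}}
\newcommand{\ii}{\mathrm i}

\title{The distribution of predicted principal component scores\\ and shrinkage-bias adjustment for an arbitrary population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, the principal component (PC) scores predicted for new observations are smaller than those of the training sample. Dey and Lee identified the shrinkage in standard deviation for a simple, well separated spike, when the data are a linear transform of independent variables and the dimension is proportional to the sample size $n$. We remove these conditions and estimate the whole distribution of the predicted scores. Each training score is multiplied by an explicit factor of its own. For any fixed number of components among the leading $o(n)$, the empirical distribution of the corrected scores is consistent for the joint distribution of the predicted scores, uniformly over all populations and all dimensions. The only assumption is that the observations are independent and identically distributed. We deduce a bias adjustment for individual new observations and, when projections have $2+\varepsilon$ bounded standardized moments, a consistent estimator of the shrinkage factor. We also show that in this generality the formula of Dey and Lee is false, and that no estimator based on the sample eigenvalues alone is consistent.
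\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often fitted to one sample and then applied to another, as when study participants are placed on the ancestry axes of a genetic reference panel. If the number of features $p$ is not small relative to the sample size $n$, the new scores lie closer to the origin than the training scores. A classifier or a regression built on the training scores is then applied to inputs with a different distribution.

Lee, Zou and Wright \cite{LZW} quantified this shrinkage for the spiked population model. Dey and Lee \cite{DL} treated the generalized spiked population (GSP) model of Bai and Yao \cite{BY}. They showed that the shrinkage factor of a distant spike is asymptotically the ratio of the population eigenvalue to the sample eigenvalue. The corresponding formula inside the spectrum is due, in averaged form, to Ledoit and P\'ech\'e \cite{LP}. Ding, Li and Yang \cite{DLY} and Lin and Pan \cite{LinPan} established it for individual eigenvectors; see also Nykyforchyn \cite{Ny}. Seo \cite{Seo} treated separated spikes when $p$ is a power of $n$. Jung \cite{Jung} adjusted the scores in a model with diverging spikes and fixed $n$.

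The random matrix results above assume that an observation is a linear transform of independent variables. Those on individual eigenvectors also require separated spikes or a regular limiting spectrum. Recent local laws \cite{FMPW,MM} replace independence by concentration of quadratic forms, which still excludes a population made of two groups with different noise levels. Such heterogeneity is known to change the behavior of PCA \cite{HBF}. Model-free corrections based on leave-one-out scores were proposed by Kjems, Hansen and Strother \cite{KHS} and by Abrahamsen and Hansen \cite{AH}. The usual justification of leave-one-out methods needs the fitted eigenvectors to be stable \cite{Bartz}, and without an eigenvalue gap there is no such guarantee.

Here we show that the leading components need no model at all. We give a shrinkage factor for each observation, in closed form, and prove that the rescaled training scores reproduce the joint distribution of the predicted scores. The error bound holds in finite samples and depends only on an observable quantity. It involves no moment condition, no relation between $p$ and $n$, and no assumption on the spectrum. Close, critical, repeated and diverging spikes are therefore all covered. To our knowledge, no consistency result for predicted scores that is uniform over all populations was available, even for the first component.

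Section \ref{sec:model} gives the setting and recalls the theorem of Dey and Lee. Section \ref{sec:factors} defines the factors. Section \ref{sec:main} contains the main theorem, its consequences and a comparison with the GSP estimators. Section \ref{sec:disc} discusses limitations, and the proofs are in the Appendix.

\section{Population model}\label{sec:model}

An observation $\xi$ consists of a feature vector $x=x(\xi)\in\mathbb R^p$ and possibly other variables, such as a group label or a response. We make one standing assumption.
\begin{enumerate}[(A)]
\item The training observations $\xi_1,\dots,\xi_n$ and the new observation $\xi$ are independent, with a common law $P$.
\end{enumerate}
Let $X$ be the $n\times p$ matrix with rows $x_j^T$. Let $S=X^TX/n$ have eigenvalues $d_1\ge\dots\ge d_p$ and orthonormal eigenvectors $e_1,\dots,e_p$, chosen arbitrarily in case of ties. The sample and predicted PC scores are
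\[
p_{kj}=x_j^Te_k,\qquad q_k=x^Te_k .
\]
We write $E_*$ for expectation over $\xi$ with the training sample held fixed. Note that $n^{-1}\sum_jp_{kj}^2=d_k$. When $\Sigma=E(xx^T)$ exists and $d_k>0$, the shrinkage factor of the fitted component is therefore
\[
\rho_k=\{E_*(q_k^2)/d_k\}^{1/2}=\{e_k^T\Sigma e_k/d_k\}^{1/2}.
\]

In the GSP model, $p/n\to\gamma<\infty$ and $x=\Sigma^{1/2}Y$, where $Y$ has i.i.d.\ entries with mean zero, variance one and finite fourth moment. The eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$ are bounded and have a limiting distribution $H$. All of them approach the support of $H$, except for finitely many spikes above it. A spike $\lambda_k$ is called distant if $\gamma\int\lambda^2(\lambda_k-\lambda)^{-2}dH(\lambda)<1$.

\begin{result}[Dey and Lee \cite{DL}, Theorem 4]\label{res:DL}
In the GSP model, if $\lambda_k$ is a distant spike of multiplicity one, then
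\[
\Big|\{E(q_k^2)/E(p_{kj}^2)\}^{1/2}-\lambda_k/d_k\Big|\xrightarrow{p}0 .
\]
\end{result}

\section{Observation-specific shrinkage factors}\label{sec:factors}

For a component with $d_k>0$ and a bandwidth $h>0$, define
\begin{align}
\hat\rho_{kj}(h)&=\Big\{1+\frac1n\sum_{l=k}^p\frac{p_{lj}^2}{(1+h)d_k-d_l}\Big\}^{-1},\label{eq:train}\\
\hat\rho_k(x;h)&=\Big\{1-\frac1n\sum_{l=k}^p\frac{q_l^2}{(1+h)d_k-d_l}\Big\}_+ .\label{eq:new}
\end{align}
The first is the factor of the $j$th training observation and the second is that of a new observation. Both lie in $[0,1]$, and neither requires refitting the PCA.

Fix an integer $r$. Throughout, $\cK$ denotes a set of $r$ component indices whose largest element $k^*$ satisfies $d_{k^*}>0$. The accuracy of the factors will be measured by the observable quantity
\begin{equation}\label{eq:theta}
\theta_\cK(h)=\frac1n\sum_{k\in\cK}\sum_{j=1}^n\{\hat\rho_{kj}(2h)-\hat\rho_{kj}(h)\}+\frac{k^*+\log n}{nh}.
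\end{equation}
Every summand is nonnegative. Let $\hat h$ minimize $\theta_\cK$ over $\cH=\{2^{-4},2^{-5},\dots\}$, and put $\hat\theta_\cK=\theta_\cK(\hat h)$. The next theorem shows that this minimum is small whenever $k^*$ is small compared with $n$. Constants $C_r$ depend only on $r$.

\begin{theorem}\label{thm:band}
For every data matrix and every $\cK$ with $k^*+\log n<n$,
\[
\hat\theta_\cK\le\frac{C_r}{\log\{n/(k^*+\log n)\}} .
\]
If $d_{m+1}\le(1-\delta)d_{k^*}$ for some $m\le n$ and $\delta\in(0,1]$, then also
\[
\hat\theta_\cK\le\frac{C_r}{\delta}\Big(\frac{m+\log n}{n}\Big)^{1/2}.
\]
\end{theorem}

The choice of $\hat h$ uses neither $m$ nor $\delta$, so the number of spikes does not have to be estimated.

\section{Consistent estimation of the distribution of the predicted PC scores}\label{sec:main}

\subsection{A finite-sample bound}

Call a measurable function $\varphi(\xi,y)$, $y\in\mathbb R^{2r}$, a test function if $|\varphi|\le1$ and $\varphi$ is $1$-Lipschitz in $y$. Its dependence on $\xi$ is unrestricted. Our main result compares the factors and scores of a new observation with those of the training sample.

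\begin{theorem}\label{thm:main}
Assume (A), and let $\Phi$ be a nonrandom family of at most $n$ test functions. With probability at least $1-1/n$, simultaneously for all $\cK$, all $h\in\cH$ and all $\varphi\in\Phi$,
\begin{multline}\label{eq:main}
\bigg|E_*\,\varphi\Big(\xi,\Big(\hat\rho_k(x;h),\frac{q_k}{\sqrt{d_k}}\Big)_{k\in\cK}\Big)\\
-\frac1n\sum_{j=1}^n\varphi\Big(\xi_j,\Big(\hat\rho_{kj}(h),\frac{\hat\rho_{kj}(h)\,p_{kj}}{\sqrt{d_k}}\Big)_{k\in\cK}\Big)\bigg|
\le C_r\,\theta_\cK(h)^{1/6}.
\end{multline}
\end{theorem}

Thus $\hat\rho_{kj}p_{kj}$ plays the role of the score that observation $j$ would receive if it were new. The constant does not depend on $n$, $p$ or $P$, and each component is measured on its own scale $\sqrt{d_k}$. Since the bound is simultaneous, we may take $h=\hat h$. We do so from now on and drop $h$ from the notation. By Theorem \ref{thm:band}, the error tends to zero whenever $k^*=o(n)$. It is $O\{(n^{-1}\log n)^{1/12}\}$ for a bounded number of separated spikes, tied or not.

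\subsection{Consistency and shrinkage-bias adjustment}

Let $c=c(\xi)\in\{1,\dots,G\}$ be a group label, with $G$ fixed; $G=1$ is the unlabeled case. Write $\mathcal L_*$ for the conditional law given the training sample and $\mathcal L_n$ for the empirical law over $j=1,\dots,n$. Let $d_{BL}$ be the largest difference of integrals over $1$-Lipschitz functions bounded by one. For a fixed $\tau\in(0,1]$, define the adjusted predicted score
\[
q_k^{\rm adj}=\frac{q_k}{\max\{\hat\rho_k(x),\tau\}},
\]
and let $\pi_\cK$ be the fraction of training observations with $\min_{k\in\cK}\hat\rho_{kj}<\tau$.

\begin{theorem}\label{thm:law}
Assume (A). Let $p$ and $P$ depend on $n$ in any way, and let $k_n=o(n)$. Then, uniformly over $\cK\subset\{1,\dots,k_n\}$,
\begin{align*}
d_{BL}\Big[\mathcal L_*\big\{c,(q_k/\sqrt{d_k})_{k\in\cK}\big\},\
\mathcal L_n\big\{c_j,(\hat\rho_{kj}p_{kj}/\sqrt{d_k})_{k\in\cK}\big\}\Big]&=o_p(1),\\
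d_{BL}\Big[\mathcal L_*\big\{c,(q^{\rm adj}_k/\sqrt{d_k})_{k\in\cK}\big\},\
\mathcal L_n\big\{c_j,(p_{kj}/\sqrt{d_k})_{k\in\cK}\big\}\Big]&\le2\pi_\cK+o_p(1).
\end{align*}
\end{theorem}

When $\pi_\cK$ is small, the adjusted scores match the training scores within each group, although the adjustment does not use the labels. A term such as $\pi_\cK$ cannot be avoided. If a new observation is orthogonal to all training observations, then $q_k=0$ and no rescaling can help.

\subsection{Shrinkage factor}

A variance cannot be estimated without a tail condition, because an event too rare to be observed may determine it. We use the following one.
\begin{enumerate}[(A)]
\setcounter{enumi}{1}
\item $\Sigma$ exists and, for some $s\in(2,4]$ and $\kappa<\infty$, $E|x^Tv|^s\le\kappa(v^T\Sigma v)^{s/2}$ for all $v\in\mathbb R^p$.
\end{enumerate}
Take $\cK=\{k\}$, write $\hat\theta_k=\hat\theta_\cK$, and define
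\[
\hat\rho_k^2=\frac1n\sum_{j=1}^n\min\Big\{\frac{\hat\rho_{kj}^2\,p_{kj}^2}{d_k},\,T_k^2\Big\},
\qquad T_k=\lceil\hat\theta_k^{-1/24}\rceil .
\]

\begin{theorem}\label{thm:factor}
Assume (A) and (B). There are positive constants $C$ and $\theta_0$, depending only on $s$ and $\kappa$, such that with probability at least $1-1/n$,
\[
|\hat\rho_k^2-\rho_k^2|\le C\,\hat\theta_k^{(s-2)/24}
\qquad\text{for all $k$ with $d_k>0$ and $\hat\theta_k\le\theta_0$.}
\]
In particular, if $s$ and $\kappa$ are fixed and $k_n=o(n)$, then $\max_{k\le k_n,\,d_k>0}|\hat\rho_k-\rho_k|\xrightarrow{p}0$.
\end{theorem}

If $x=\Sigma^{1/2}Y$ as in the GSP model, then (B) holds with $s=4$ and $\kappa=\max(3,EY_1^4)$, whatever $\Sigma$ and $p$ are. Theorem \ref{thm:factor} therefore applies to every population covered by Result \ref{res:DL}.

\subsection{Comparison with the GSP estimators}

Averaging the reciprocal of \eqref{eq:train} over $j$ gives
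\[
\frac1n\sum_{j=1}^n\frac1{\hat\rho_{kj}(h)}=1+\frac1n\sum_{l=k}^p\frac{d_l}{(1+h)d_k-d_l}.
\]
Apart from the regularization and the terms of the spikes, this is the expression by which Dey and Lee estimate $d_k/\lambda_k$. Their $d$-estimator of the shrinkage factor is thus essentially the harmonic mean of our factors. The next theorem shows that this averaging loses information outside the GSP model, even for a simple distant spike.

\begin{theorem}\label{thm:counter}
\begin{enumerate}[(i)]
\item Let $p/n\to1/2$ and $x=(\sqrt{16/7}\,Y_1,bY_2,\dots,bY_p)^T$, where the $Y_l$ are standard normal, $b$ is Bernoulli$(1/2)$, and all are independent. Then
\[
\rho_1^2\xrightarrow{p}17/24,\qquad(\lambda_1/d_1)^2\xrightarrow{p}36/49 .
\]
Within the groups $b=0$ and $b=1$, the ratio of the root mean squares of the predicted and the sample first PC scores tends to $1$ and to $3/4$, respectively.
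\item No estimator that is a function of $n$ and $d_1,\dots,d_p$ is consistent for $\rho_1$ along every sequence of populations with $p=n$ that satisfy (B) with $s=4$ and $\kappa=6$.
\end{enumerate}
\end{theorem}

In (i), $\Sigma=\diag(16/7,1/2,\dots,1/2)$ has a single distant spike. Only the independence of the coordinates is lost, and no common rescaling is correct for both groups.

\section{Conclusions and discussion}\label{sec:disc}

For the leading $o(n)$ components, the distribution of the predicted scores can be recovered from the training sample under no assumption beyond random sampling. The result concerns the eigenvectors fitted to the whole sample. Sample splitting would describe the eigenvectors of a subsample, which need not be close to these when eigenvalues are nearly tied.

The generality has a cost. Our rates are slower than those available for independent coordinates and regular spectra \cite{LinPan,Seo}, and the worst-case rate is only logarithmic. We do not know whether a polynomial rate holds uniformly over all populations. Components with $k$ of order $n$, which \cite{DLY,LinPan} treat under their assumptions, are not covered. We have not optimized the constants or studied the method numerically. As in \cite{DL}, the data are not centered at the sample mean.

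\appendix
\section{Proofs}

Put $Z=X/\sqrt n$ and $K=ZZ^T$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $V^T$ for the transpose and $V^*$ for the conjugate transpose. Scalars stand for multiples of the identity. For $J\subset\{1,\dots,n\}$, the restrictions to $J$ are $Z_J$, $u_J$ and $B_{JJ}$. We put $P_Jf=|J|^{-1}\sum_{j\in J}f(\xi_j)$ and $Pf=\int f\,dP$. Unless stated otherwise, $C$ depends only on $r$.

We use two groups of known results. For a class $\cF$ of functions and $m$ i.i.d.\ observations, let $\Rad(\cF)=E_\varepsilon\sup_{f\in\cF}m^{-1}\sum_j\varepsilon_jf(\xi_j)$, where the $\varepsilon$'s are independent random signs.

\begin{result}\label{res:rad}
\begin{enumerate}[(i)]
\item (Symmetrization and McDiarmid's inequality; see \cite{BM}.) If $|f|\le1$ for all $f\in\cF$ and $a>0$, then with probability at least $1-3e^{-a}$,
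\[
\sup_{f\in\cF}\Big|\frac1m\sum_jf(\xi_j)-Pf\Big|\le2E\Rad(\cF)+\sqrt{2a/m},\qquad
E\Rad(\cF)\le\Rad(\cF)+\sqrt{2a/m}.
\]
\item (\cite{Maurer}.) If $\phi_1,\dots,\phi_m:\mathbb R^r\to\mathbb R$ are $1$-Lipschitz and $\mathcal Y\subset(\mathbb R^r)^m$, then
\[
E\sup_{y\in\mathcal Y}\sum_j\varepsilon_j\phi_j(y_j)\le\sqrt2\,E\sup_{y\in\mathcal Y}\sum_{j,k}\varepsilon_{jk}y_{jk}.
\]
\item (See \cite[Section 8.3]{Ver}.) For the indicators of half-spaces in a space of dimension less than $k$, $\Rad\le C\sqrt{k/m}$.
\end{enumerate}
\end{result}

For a real matrix $B$, let $\|B\|_\square=\max\{y^TBy':\|y\|_\infty,\|y'\|_\infty\le1\}$. For a complex matrix, let $\|B\|_\square=\|\Re B\|_\square+\|\Im B\|_\square$, with entrywise real and imaginary parts. An $\alpha$-random set contains each of $1,\dots,n$ independently with probability $\alpha$.

\begin{result}\label{res:sub}
\begin{enumerate}[(i)]
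\item (\cite[Theorem 1.5]{RV}.) If $B$ is $n\times n$ with zero diagonal and $I$ is $\alpha$-random, then
\[
E\|B_{II}\|_\square\le C\big(\alpha^2n\|B\|+\alpha^{3/2}n^{1/2}\|B\|_F\big).
\]
\item (Grothendieck's factorization; see \cite{Tropp}.) A real matrix $B$ can be written as $D_1MD_2$, where $\|M\|\le2\|B\|_\square$ and the $D_i$ are diagonal with $\tr D_i^2=1$.
\end{enumerate}
\end{result}

Part (i) is stated in \cite{RV} for the cut norm, which is equivalent to $\|\cdot\|_\square$. We have bounded the cut norm of $B$ by $n\|B\|$, and the sum of its column or row lengths by $n^{1/2}\|B\|_F$. Apply (ii) to the real and imaginary parts of $B_{II}$, and delete the indices at which one of the four matrices $D_i^2$ exceeds $1/(\beta|I|)$. For any $\beta>0$ this gives a set $J\subset I$ with
\begin{equation}\label{eq:groth}
|I\setminus J|\le4\beta|I|,\qquad\|B_{JJ}\|\le\frac{2\|B_{II}\|_\square}{\beta|I|}.
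\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:band}}]
Let $L=\log_2\{n/(k^*+\log n)\}$ and consider $h=2^{-4-i}$ for the integers $0\le i\le L/2$. Summed over these bandwidths, the first term of \eqref{eq:theta} telescopes and is at most $r$. The second term is at most $16\cdot2^{-L/2}$ for each of them. Hence $\hat\theta_\cK\le2r/L+16\cdot2^{-L/2}\le C/L$.

Since the factors are at most one, $\hat\rho_{kj}(2h)-\hat\rho_{kj}(h)\le\hat\rho_{kj}(h)^{-1}-\hat\rho_{kj}(2h)^{-1}$. At most $n$ eigenvalues are nonzero, so under the gap condition the average of this over $j$ is at most
\[
\frac1n\sum_{l\ge k}\frac{h\,d_kd_l}{\{(1+h)d_k-d_l\}^2}\le\frac m{nh}+\frac h{\delta^2}.
\]
Now take $h\in\cH$ between $1/64$ and $1/32$ times $\delta\{(m+\log n)/n\}^{1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We will remove a small block $J$ of observations and replace $e_k$ by a nearby vector whose scores on $J$ are close to the corrected scores. This vector still depends on the block. However, it lies in a thin ellipsoid determined by the other observations, so a uniform law of large numbers applies to it.

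The algebra is a block version of the classical leave-one-out formula for ridge regression. The block is found by random selection followed by factorization, a method of Bourgain and Tzafriri \cite{BT}. The data-dependent deletions are handled by a union bound, as in the sample compression argument of Littlestone and Warmuth \cite{LW}.

We may assume that $\theta_\cK(h)$ is below a small constant depending on $r$, since otherwise \eqref{eq:main} is trivial. As $\theta_\cK(h)\ge1/n$, we may then also assume $n\ge5$. The randomness of the sample enters only through two lemmas, which are proved afterwards. For a complex matrix or vector $V$ with $p$ rows, put
\[
\|V\|_{(k)}^2=\tr\{V^*(S+d_k)V\}.
\]

\begin{lemma}\label{lem:new}
With probability at least $1-n^{-2}$, for all $k$ and all $V$,
\[
E_*\min(1,\|V^Tx\|)\le C\|V\|_{(k)}+C\{(k+\log n)/n\}^{1/2}.
\]
\end{lemma}

For $\Im\zeta>0$ define
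\[
S_{-J}=S-Z_J^TZ_J,\qquad R_J(\zeta)=(\zeta-S_{-J})^{-1},\qquad
\omega_J(x,\zeta)=1-\frac1nx^TR_J(\zeta)x .
\]
Then
\begin{equation}\label{eq:im}
\Im\omega_J(x,\zeta)=n^{-1}(\Im\zeta)\|R_J(\zeta)x\|^2\ge0 .
\end{equation}
Call $(h,t)\in\cH^2$ admissible if $nht^5\ge\log n$. For such a pair put
\[
\alpha=ht^3,\qquad\epsilon_t=t\sqrt{\log(1/t)},
\]
and note that $\alpha n\ge t^{-2}\log n$ and $h\ge1/n$. Let $\cZ_J$ be the set of numbers $\zeta=(1+1/n)^i(1+\ii h)$, $i\in\mathbb Z$, such that $S_{-J}$ has an eigenvalue in $[\Re\zeta/2,\,2\Re\zeta]$. Here $\ii=\sqrt{-1}$. For $\varphi\in\Phi$, $\zeta_1,\dots,\zeta_r\in\cZ_J$ and $f_k\in\mathbb C^p$ with $\|f_k\|\le3h|\zeta_k|^{1/2}$, consider the function
\begin{equation}\label{eq:phiJ}
\varphi_J(\xi)=\varphi\Big(\xi,\big(\{\Re\omega_J(x,\zeta_k)\}_+,\ \Re\,x^TR_J(\zeta_k)f_k\big)_{k=1}^r\Big).
\end{equation}
Call a set $I$ reliable if, for every $J\subset I$ with $|I\setminus J|\le t^2|I|$ and all these choices,
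\begin{align}
|(P_J-P)\varphi_J|&\le C_0\epsilon_t+C_0t^{-3/2}\sum_{k=1}^r\{P_J\Im\omega_J(\cdot,\zeta_k)\}^{1/2},\label{eq:rel1}\\
\big|(P_J-P)\min\{1,\Im\omega_J(\cdot,\zeta)\}\big|&\le C_0\epsilon_t\qquad(\zeta\in\cZ_J).\label{eq:rel2}
\end{align}

\begin{lemma}\label{lem:hold}
For a suitable $C_0=C_0(r)$, the sample has the following property with probability at least $1-4n^{-2}$. For every admissible pair, the probability that an $\alpha$-random set has at least $\alpha n/2$ elements and is not reliable is at most $1/4$.
\end{lemma}

Fix a sample for which both lemmas hold; this event has probability at least $1-1/n$. Fix $\cK$, $h$ and $\varphi$. Choose $t\in\cH$ with $\theta_\cK(h)\le t^5<32\,\theta_\cK(h)$, so that $(h,t)$ is admissible. It suffices to bound the left side of \eqref{eq:main} by $C\epsilon_t$, because $\epsilon_t\le Ct^{5/6}$. The objects below are defined for each $k\in\cK$, and we suppress the index $k$.

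\medskip\noindent\emph{Step 1: the factors as diagonal entries of a resolvent.}
Let $d=d_k$. Let $\tilde d$ be the smallest integer power of $1+1/n$ that is at least $d$, and put $\zeta=\tilde d(1+\ii h)$. Then
\begin{equation}\label{eq:zeta}
|\zeta-d|\le3hd,\qquad\Im\zeta\ge hd,\qquad
\frac{\max(|\mu|,|\zeta|)}{|\zeta-\mu|}\le\frac{|\zeta|}{\Im\zeta}\le\frac2h\quad(\mu\in\mathbb R).
\end{equation}
For $\mu\le d$, the numbers $|\zeta-\mu|$, $(1+h)d-\mu$ and $(1+2h)d-\mu$ agree up to absolute constant factors. Hence, for $\mu\le d$,
\begin{equation}\label{eq:compare}
\Big|\frac1{\zeta-\mu}-\frac1{(1+h)d-\mu}\Big|
\le C\min\Big\{\frac1{(1+h)d-\mu}-\frac1{(1+2h)d-\mu},\ \frac{\Im\zeta}{|\zeta-\mu|^2}\Big\}.
\end{equation}
Define
\[
R=(\zeta-S)^{-1},\qquad A=1+ZRZ^T=\zeta(\zeta-K)^{-1},\qquad a_j=1/A_{jj},
\]
\[
\ell_j=\sum_{l<k}\frac{p_{lj}^2}{nd_l},\qquad
\Delta_j=\hat\rho_{kj}(2h)-\hat\rho_{kj}(h)+\ell_j/h ,
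\]
and write $\hat\rho_j=\hat\rho_{kj}(h)$. Since $\sum_j\ell_j=k-1$, we have $\sum_j\Delta_j\le nt^5$. Call $j$ regular if $\Delta_j\le1/4$ for every $k\in\cK$. We claim that
\begin{equation}\label{eq:aj}
|a_j|\le2,\qquad|a_j-\hat\rho_j|\le C\Delta_j\qquad\text{for regular }j.
\end{equation}
Let $D=\diag(d_k,\dots,d_p)$ and $w=(p_{lj}/\sqrt n)_{l\ge k}$. By the Sherman--Morrison formula,
\[
g_j(y):=\{1+w^T(y-D)^{-1}w\}^{-1}=1-w^T\{y-(D-ww^T)\}^{-1}w .
\]
We have $g_j((1+h)d)=\hat\rho_j$, and the eigenvalues of $D-ww^T$ are at most $d$. Thus \eqref{eq:compare} gives $|g_j(\zeta)-\hat\rho_j|\le C\Delta_j$. Moreover $\Re\{1/g_j(\zeta)\}\ge1$, and \eqref{eq:zeta} gives $|A_{jj}-1/g_j(\zeta)|\le2\ell_j/h\le1/2$. These facts imply \eqref{eq:aj}.

The matrix $Q=(\zeta-K)^{-1}$ satisfies $\sum_l|Q_{jl}|^2=-\Im Q_{jj}/\Im\zeta$. Divide by $|Q_{jj}|^2$ and use $1/Q_{jj}=\zeta a_j$. As $\hat\rho_j$ is real and at most one, we get for regular $j$
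\[
\sum_{l\ne j}|a_jA_{jl}|^2=\Re a_j-1+h^{-1}\Im a_j\le C\Delta_j/h .
\]
Fix square roots of the $a_j$. Let $B_{jl}=a_j^{1/2}A_{jl}a_l^{1/2}$ when $j$ and $l$ are distinct and regular, and let $B_{jl}=0$ otherwise. The matrix $A$ is symmetric with $\|A\|\le2/h$, and $2|a_ja_l|\le|a_j|^2+|a_l|^2$. Therefore
\begin{equation}\label{eq:B}
\|B\|\le C/h,\qquad\|B\|_F^2\le Cnt^5/h .
\end{equation}

\medskip\noindent\emph{Step 2: choice of the block.}
Put $v=e_k/\sqrt d$ and $u=Zv$, so that $\|u\|=1$. Let $\varphi_j$ be the $j$th summand in \eqref{eq:main} and $\bar\varphi=n^{-1}\sum_j\varphi_j$. Let $I$ be $\alpha$-random. We apply Chebyshev's inequality to $|I|$ and to $\sum_{j\in I}(\varphi_j-\bar\varphi)$, and Markov's inequality to the other quantities below, using \eqref{eq:B} and Result \ref{res:sub}(i). With probability at least $1/2$, for all $k\in\cK$,
\begin{equation}\label{eq:I}
\begin{gathered}
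\alpha n/2\le|I|\le2\alpha n,\qquad
\Big|\sum_{j\in I}(\varphi_j-\bar\varphi)\Big|\le Ct\alpha n,\qquad\|u_I\|^2\le C\alpha,\\
\sum_{j\in I}\Delta_j\le Ct^5\alpha n,\qquad
\|B_{II}\|_F^2\le Ct^8\alpha n,\qquad\|B_{II}\|_\square\le Ct^3\alpha n .
\end{gathered}
\end{equation}
By Lemma \ref{lem:hold}, some reliable set $I$ satisfies \eqref{eq:I}. Apply \eqref{eq:groth} with $\beta=t^2/(8r)$ for each $k\in\cK$, and delete also the at most $Ct^5\alpha n$ irregular elements of $I$. Since $t$ is small, we obtain one set $J\subset I$ of regular indices with
\begin{equation}\label{eq:J}
|I\setminus J|\le t^2|I|,\qquad\|B_{JJ}\|\le Ct\le\tfrac12\quad(k\in\cK),\qquad
\Big|\frac1{|J|}\sum_{j\in J}\varphi_j-\bar\varphi\Big|\le Ct .
\end{equation}

\medskip\noindent\emph{Step 3: scores and factors on the block.}
Write $R_J=R_J(\zeta)$ and $\omega_J(x)=\omega_J(x,\zeta)$. Put
\[
\Lambda=\diag(a_j^{1/2})_{j\in J},\qquad W=RZ_J^T\Lambda,\qquad f=(\zeta-S)v,\qquad\tilde v=R_Jf .
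\]
By \eqref{eq:zeta}, $\|f\|\le3h|\zeta|^{1/2}$. We have $A_{JJ}^{-1}=\Lambda(1+B_{JJ})^{-1}\Lambda$, and the Woodbury formula gives
\begin{equation}\label{eq:wood}
R-R_J=W(1+B_{JJ})^{-1}W^T,\qquad Z_J\tilde v=A_{JJ}^{-1}u_J,\qquad1-Z_JR_JZ_J^T=A_{JJ}^{-1}.
\end{equation}
The second identity yields $\|Z_J\tilde v-\Lambda^2u_J\|\le Ct\sqrt\alpha$. With \eqref{eq:aj}, \eqref{eq:I} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:in1}
\frac1{|J|}\sum_{j\in J}|x_j^T\tilde v-\hat\rho_jx_j^Tv|\le Ct .
\end{equation}
The third identity says that $\omega_J(x_j)=(A_{JJ}^{-1})_{jj}$ for $j\in J$. Now
\[
(1+B_{JJ})^{-1}=1-B_{JJ}+B_{JJ}(1+B_{JJ})^{-1}B_{JJ}.
\]
The matrix $B_{JJ}$ has zero diagonal, and the last term has trace norm at most $2\|B_{JJ}\|_F^2$. Hence $\sum_{j\in J}|\omega_J(x_j)-a_j|\le4\|B_{JJ}\|_F^2$, and
\begin{equation}\label{eq:in2}
\frac1{|J|}\sum_{j\in J}|\omega_J(x_j)-\hat\rho_j|\le Ct^5,\qquad\text{so that}\qquad P_J\Im\omega_J\le Ct^5 .
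\end{equation}

\medskip\noindent\emph{Step 4: the score and factor of a new observation.}
Let $y\in\mathbb C^J$, and let $w=\Lambda y$, extended by zero to $\mathbb C^n$. For $\mu\ge0$ we have $\mu(\mu+d)\le C(|\zeta-\mu|^2+d\mu)$, as one sees by separating $\mu\le4d$ from $\mu>4d$. Also $\Im(w^*Aw)=-(\Im\zeta)\,w^*K|\zeta-K|^{-2}w$. Consequently
\[
\|Wy\|_{(k)}^2=w^*K(K+d)|\zeta-K|^{-2}w\le C\big(\|w\|^2+h^{-1}|w^*Aw|\big)\le C\|y\|^2/h .
\]
The last inequality holds because $w^*Aw=y^*\Lambda^*\Lambda^{-1}(1+B_{JJ})y$ and $\Lambda^*\Lambda^{-1}$ is unitary. By \eqref{eq:wood}, $v-\tilde v=W(1+B_{JJ})^{-1}\Lambda u_J$. Thus
\begin{equation}\label{eq:close}
\|v-\tilde v\|_{(k)}^2\le C\alpha/h=Ct^3,\qquad n^{-1}\|W\|_{(k)}^2\le C|J|/(nh)\le Ct^3 .
\end{equation}
In particular $\|\tilde v\|\ge\|v\|/2$, so $\|(\zeta-S_{-J})\tilde v\|=\|f\|\le6hd\|\tilde v\|$. Hence $S_{-J}$ has an eigenvalue within $6hd\le3\tilde d/8$ of $\zeta$, which shows that $\zeta\in\cZ_J$.

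Let $\omega(x)=1-x^TRx/n$. By \eqref{eq:wood}, $|\omega(x)-\omega_J(x)|\le2\|W^Tx\|^2/n$. Since $(k+\log n)/n\le t^5$, Lemma \ref{lem:new} and \eqref{eq:close} give
\begin{equation}\label{eq:out1}
E_*\min\{1,|x^T\tilde v-x^Tv|\}\le Ct,\qquad E_*\min\{1,|\omega(x)-\omega_J(x)|\}\le Ct .
\end{equation}
Let $V$ have the columns $e_l/(n|\zeta-d_l|)^{1/2}$, $l<k$. By \eqref{eq:zeta}, $\|V\|_{(k)}^2\le4k/(nh)\le4t^5$. Applying \eqref{eq:compare} to the terms $l\ge k$, we get
\[
\big|\hat\rho_k(x;h)-\{\Re\omega(x)\}_+\big|\le C\Im\omega(x)+\|V^Tx\|^2 .
\]
By \eqref{eq:rel2} and \eqref{eq:in2}, $E_*\min\{1,\Im\omega_J(x)\}\le C\epsilon_t$. Together with \eqref{eq:out1} and Lemma \ref{lem:new} for $V$, this yields
\begin{equation}\label{eq:out2}
E_*\min\big[1,\,\big|\hat\rho_k(x;h)-\{\Re\omega_J(x)\}_+\big|\big]\le C\epsilon_t .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $\varphi_J$ be the function \eqref{eq:phiJ} for the $r$ pairs $(\zeta,f)$ constructed above. By \eqref{eq:J}, \eqref{eq:in1} and \eqref{eq:in2}, $|\bar\varphi-P_J\varphi_J|\le Ct$. By \eqref{eq:rel1} and \eqref{eq:in2},
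\[
|P_J\varphi_J-P\varphi_J|\le C\epsilon_t+Ct^{-3/2}t^{5/2}\le C\epsilon_t .
\]
By \eqref{eq:out1} and \eqref{eq:out2}, $P\varphi_J$ is within $C\epsilon_t$ of the expectation in \eqref{eq:main}. Adding the three bounds proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:new}}]
For $b\in[0,\infty]$, let $\cF_b$ be the class of functions $\min(1,|x^Tv|)$ with $v\in\mathbb R^p$ and $\|v\|\le b$. Let $\Pi$ be the projection on $e_1,\dots,e_{k-1}$. Then $n^{-1}\sum_j|x_j^T(1-\Pi)v|\le\sqrt{d_k}\|v\|$, and
\[
\min(1,|x^T\Pi v|)=\int_0^1\big(1\{x^T\Pi v>y\}+1\{-x^T\Pi v>y\}\big)\,dy .
\]
The sample is held fixed in the definition of $\Rad$, so Result \ref{res:rad}(iii) gives
\[
\Rad(\cF_b)\le b\sqrt{d_k}+C\sqrt{k/n}\qquad\text{for all $k$ and all finite $b$.}
\]

The function $b\mapsto E\Rad(\cF_b)$ is nondecreasing with values in $[0,1]$, and it is continuous on $[0,\infty]$ by dominated convergence. Choose nonrandom $0=b_0\le\dots\le b_n=\infty$ such that it increases by at most $1/n$ between consecutive points. Apply Result \ref{res:rad}(i) to each $\cF_{b_i}$ with $a=C\log n$. With probability at least $1-n^{-2}$, whenever $b_i\le b\le b_{i+1}$,
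\[
\sup_{f\in\cF_b}\Big|\frac1n\sum_jf(\xi_j)-Pf\Big|
\le2E\Rad(\cF_{b_i})+\frac2n+C\sqrt{\frac{\log n}n}
\le2\Rad(\cF_b)+C\sqrt{\frac{\log n}n}.
\]
Taking $b=\|v\|$, we find that for all real $v$ and all $k$,
\[
E_*\min(1,|x^Tv|)\le\|Zv\|+2\sqrt{d_k}\|v\|+C\{(k+\log n)/n\}^{1/2}.
\]

For a real matrix $V$, put $v=Vg$ with $g$ standard normal, and average over $g$. The lemma follows from
\[
E_g\min(1,|x^TVg|)\ge\Pr(|g_1|\ge1)\min(1,\|V^Tx\|),\qquad E_g\|Vg\|_{(k)}\le\|V\|_{(k)} .
\]
For complex $V$, use the real matrix $(\Re V,\Im V)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:hold}}]
Fix an admissible pair, a nonrandom set $I$ with $|I|\ge\alpha n/2$, and $J\subset I$ with $|I\setminus J|\le t^2|I|$. Condition on the observations outside $J$. This fixes $S_{-J}$ and the set $\cZ_J$, which has at most $Cn^2$ elements. The observations in $J$ remain i.i.d.\ with law $P$.

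For fixed $\varphi$ and $\zeta_1,\dots,\zeta_r$, let $\cF$ be the class of functions \eqref{eq:phiJ} as the $f_k$ vary. By Result \ref{res:rad}(ii) and the Cauchy--Schwarz inequality, its complexity on $J$ satisfies
\[
\Rad(\cF)\le\frac{Ch}{|J|}\sum_{k=1}^r\Big(|\zeta_k|\sum_{j\in J}\|R_J(\zeta_k)x_j\|^2\Big)^{1/2}
\le Ct^{-3/2}\sum_{k=1}^r\{P_J\Im\omega_J(\cdot,\zeta_k)\}^{1/2}.
\]
Here we used \eqref{eq:im}, $\Im\zeta_k\ge h|\zeta_k|/2$ and $|J|\ge nht^3/4$.

Apply Result \ref{res:rad}(i) to these classes, and to each single function in \eqref{eq:rel2}, with
\[
a=t^2|I|\log(e/t^2)+C\log n .
\]
Since $\alpha n\ge t^{-2}\log n$, we have $(a/|J|)^{1/2}\le C\epsilon_t$. There are at most $(e/t^2)^{t^2|I|}$ sets $J$, and at most $2n(Cn^2)^r$ classes for each. A union bound shows that $I$ is reliable with probability at least $1-n^{-4}$.

Now average over an $\alpha$-random set independent of the sample. By Markov's inequality, the property in the lemma fails for the given pair with probability at most $4n^{-4}$. There are at most $n^2$ admissible pairs.
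\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:law}}]
By Theorem \ref{thm:band}, $\max_\cK\hat\theta_\cK$ is bounded by a nonrandom sequence tending to zero. Write $(c,\rho,y)\in\{1,\dots,G\}\times[0,1]^r\times\mathbb R^r$ for the label, the factors and the scores appearing in \eqref{eq:main}. Fix $M\ge1$ and let $\chi(y)=\min\{1,(M+1-\|y\|)_+\}$. The empirical mean of $\|y\|^2$ is at most $r$, so that of $1-\chi$ is at most $r/M^2$. By Theorem \ref{thm:main}, the predictive mean of $1-\chi$ is at most $r/M^2+o_p(1)$, uniformly in $\cK$.

Let $F$ range over the $1$-Lipschitz functions bounded by one. The functions
\[
\chi(y)F(c,y),\qquad\chi(y)F\big(c,(y_k/\max(\rho_k,\tau))_{k\in\cK}\big)
\]
are uniformly Lipschitz and vanish outside a fixed compact set. By the Arzel\`a--Ascoli theorem they admit a finite $1/M$-net in the supremum norm, not depending on $n$. Apply Theorem \ref{thm:main} to suitable multiples of the members of this net, and let $n\to\infty$ and then $M\to\infty$. This proves the first assertion.

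It also proves the second with $p_{kj}$ replaced by $\hat\rho_{kj}p_{kj}/\max(\hat\rho_{kj},\tau)$ and without the term $2\pi_\cK$. These modified scores differ from the $p_{kj}$ for at most a fraction $\pi_\cK$ of the observations.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:factor}}]
Put $U=q_k/\sqrt{d_k}$ and $\nu=E_*\min(U^2,T_k^2)$. Apply Theorem \ref{thm:main} to the functions $\min(y^2,T^2)/(2T^2)$ of the score $y$, for $T=1,\dots,n$. Since $T_k\le\min(n,2\hat\theta_k^{-1/24})$ when $\hat\theta_k\le1$, we obtain
\[
|\hat\rho_k^2-\nu|\le C\hat\theta_k^{1/12}.
\]
As $\hat\rho_k\le1$, this gives $\nu\le2$ if $\theta_0$ is small.

By (B), $E_*|U|^s\le\kappa\rho_k^s$. Define $M$ by $\kappa M^{2-s}=1/2$. Then $E_*\min(U^2,M^2\rho_k^2)\ge\rho_k^2/2$, which implies $\nu\ge\frac12\min(\rho_k^2,T_k^2/M^2)$. If $\theta_0$ is small, then $T_k>2M$, and hence $\rho_k\le2$. Therefore
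\[
0\le\rho_k^2-\nu\le T_k^{2-s}E_*|U|^s\le2^s\kappa\,\hat\theta_k^{(s-2)/24}.
\]
The bound follows because $(s-2)/24\le1/12$. Consistency then follows from Theorem \ref{thm:band}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:counter}}]
All limits are in probability.

(i) Put $\lambda=16/7$. Then $K=\lambda ww^T/n+K_0$, where $w$ is standard normal in $\mathbb R^n$ and independent of $K_0$. The matrix $K_0$ vanishes on the group $b=0$, and on the group $b=1$ it is a Wishart matrix with aspect ratio tending to one. By the Mar\v{c}enko--Pastur law and the convergence of the largest Wishart eigenvalue \cite{BS}, $\|K_0\|\to2$ and
\[
\frac1nw^T(y-K_0)^{-1}w\to g(y):=\frac1{2y}+\frac12\Big(1-\sqrt{1-2/y}\Big).
\]
The convergence is locally uniform on $y>2$ and holds for the derivative as well.

An eigenvalue of $K$ above $\|K_0\|$ solves $\lambda w^T(y-K_0)^{-1}w/n=1$. Since $g(8/3)=7/16$, we get $d_1\to8/3$ and $\lambda_1/d_1\to6/7$. The unit eigenvector $u$ of $K$ is proportional to $(d_1-K_0)^{-1}w$, and $-g'(8/3)=27/128$. The squared first coordinate of $e_1=Z^Tu/\sqrt{d_1}$ is therefore
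\[
\frac{\lambda(w^Tu)^2}{nd_1}\to\frac{(16/7)(7/16)^2}{(8/3)(27/128)}=\frac79 .
\]
The predicted mean squares in the groups $b=0$ and $b=1$ thus tend to $16/9$ and $2$. Hence $\rho_1^2\to(17/9)/(8/3)=17/24$.

The squared norm of $u$ on the group $b=0$ tends to $\frac12(3/8)^2/(27/128)=1/3$. The sample mean squares in the two groups thus tend to $16/9$ and $32/9$, which gives the ratios $1$ and $3/4$.

(ii) For Gaussian data with one spike $\lambda>1+\sqrt\gamma$ and all other eigenvalues equal to one, the eigenvalue and eigenvector limits in \cite{LZW} give $\rho_1\to(\lambda-1)/(\lambda-1+\gamma)$. Since $d_1$ is separated from $d_2$, the same holds if the spike only converges to $\lambda$.

Let $N=Y+\sqrt{2/n}\,w\tilde w^T$, where the $n\times n$ matrix $Y$ and the vectors $w,\tilde w$ have independent standard normal entries. Let $D$ be an independent diagonal matrix with i.i.d.\ Bernoulli$(1/2)$ entries. Take $\tilde w$ and the diagonal of $D$ to be initial segments of infinite sequences. Since $N$ and $N^T$ have the same law, the singular values of $DN$ and $ND$ have the same law.

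Given $\tilde w$, the rows of $DN$ are i.i.d.\ and satisfy (B) with $s=4$ and $\kappa=6$. Its nonzero rows form a Gaussian sample with spike tending to $3$ and $\gamma=2$. The zero rows asymptotically halve both $S$ and $\Sigma$, so $\rho_1\to1/2$.

Given $\tilde w$ and $D$, the rows of $ND$ are i.i.d.\ Gaussian. On their nonzero coordinates the spike tends to $2$ and $\gamma=1/2$, so $\rho_1\to2/3$.

After averaging over the conditioning variables, a consistent function of the eigenvalues would converge both to $1/2$ and to $2/3$ under the same sequence of laws. This is impossible.
\end{proof}

\end{document}
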